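\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}

\title{A Short Proof of the Harmless Set Characterization\\ for Partial Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ceppi, Kash and Frongillo characterized the misreports that remain
unprofitable when payments are removed from truthful single-agent mechanisms
with finitely many assignments. We give a short, self-contained proof of their
characterization. In the hardest case, where all lotteries are allowed, we show
that for each true type one explicit mechanism makes every potentially
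profitable misreport profitable. Their formula for this case holds as stated
under fixed tie-breaking and needs a boundary correction under arbitrary
tie-breaking. We prove both versions.
\end{abstract}

\section{Introduction}

A mechanism designer normally relies on prices to keep agents honest. When
prices are unavailable, she may be able to check reports instead, and she would
like to check as few as possible. This raises the following question. If an
allocation rule is truthful with payments, which lies can become profitable once
the payments are dropped?

\citet{ckf}, henceforth CKF, call a report \emph{harmless} for a true type
$\theta$ and a class of rules if no rule in the class rewards it. Their
characterization has a general part and three specializations. In general, the
harmless set is determined by certain rules with two allocations (their
Theorem~1). For deterministic and for universally truthful mechanisms it is
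described by finitely many half-spaces (Theorems~2 and~3). For truthful in
expectation mechanisms, when $\theta$ has at least three coordinates and these
are distinct, it shrinks to the reports $\lambda\theta+c\ones$ with
$\lambda\le1$ and $c\in\reals$ (Theorem~4).

Most of the work lies in the last result, in showing that every other report is
profitable for some rule. CKF build a separate two-allocation rule for each
report, using a case distinction, two successive orthogonal decompositions and a
small perturbation.

We use one rule for all reports. Offer a sphere of lotteries, each priced at its
value to $\theta$. Type $\theta$ is then indifferent among them, so we may hand
her the lottery she values least. Without payments, any report that leads to a
different lottery is profitable. A sphere has only one outward normal at each
point, so the reports that lead to the same lottery lie on a single ray, up to
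added constants. This ray is the one in the theorem.

A menu of two allocations, priced in the same way, gives the general part. In
both cases the converse follows by combining two incentive constraints. We need
neither the taxation principle nor an analysis of separating rules and their
hyperplanes.

Our Theorems~1--5 are numbered to match those of CKF and hold on any type space
in $\reals^m$, subject to their stated hypotheses. Theorem~4 differs from the
original in two respects. It requires only that $\theta$ be nonconstant. It also
makes tie-breaking explicit: the reports $\theta+c\ones$ with $c\ne0$ are
harmless under fixed tie-breaking, but not under the arbitrary tie-breaking that
CKF's definitions permit (Example~\ref{ex:ties}).

\section{Related Work}

The study of partially verifiable reports goes back to \citet{green}.
\citet{fotakis} use verification in place of money in combinatorial auctions.
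Harmless sets and their characterization are due to CKF, whose proof is the only
earlier one we know. We take from them the idea of pricing a pair of allocations
so that the true type is indifferent and then breaking the tie against her. The
first half of our Lemma~\ref{lem:sphere} is, in substance, their sufficiency
argument.

Observation~\ref{obs:mon} is the standard weak monotonicity inequality
\citep{rochet,bikhchandani}, and its strict form is known as strong monotonicity
\citep{lavi}. The fact that a choice from a sphere reveals the direction of a
linear objective underlies the spherical scoring rule \citep[see][]{gneiting}.
The same principle appears in the responsive lotteries of \citet{feige}, which
elicit a utility function up to affine transformations, and in their geometric
treatment by \citet{frongillo}. Our contribution is to apply CKF's pricing to a
whole sphere and to observe that the resulting rule alone determines the harmless
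set. No result from these papers is assumed below.

\section{Preliminaries}

There is one agent and there are $m$ assignments. Types lie in an arbitrary set
$\Theta\subseteq\reals^m$ and allocations in a nonempty set
$A\subseteq\reals^m$. Type $t$ values allocation $a$ at $a\cdot t$. In
applications $A$ is a subset of the simplex $\Delta$ of lotteries over
assignments, whose vertices are $e_1,\dots,e_m$. We write $\ones$ for the
all-ones vector, and we fix a true type $\theta\in\Theta$ throughout.

\medskip\noindent\textbf{Implementable Rule.}
A rule $f:\Theta\to A$ is implementable (with payments) if some
$p:\Theta\to\reals$ satisfies
\[
  f(t)\cdot t-p(t)\;\ge\;f(t')\cdot t-p(t')\qquad\text{for all }t,t'\in\Theta .
\]
We let $F$ be the set of implementable rules with values in $A$.

\medskip\noindent\textbf{Fixed Tie-Breaking.}
An implementable rule has fixed tie-breaking if $p$ can be chosen so that
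$f(t)=f(t')$ whenever types $t$ and $t'$ are both indifferent between the
reports $t$ and $t'$. CKF use such a condition in their facility location
example. We let $F^*\subseteq F$ be the set of these rules.

\medskip\noindent\textbf{Harmless Set.}
The \emph{gain} of a report $\theta'\in\Theta$ under $f$ is
$(f(\theta')-f(\theta))\cdot\theta$. The harmless set $H(\theta,f)$ consists of
the reports whose gain is at most zero, and so always contains $\theta$. For a
class $G$ of rules, $H(\theta,G)=\bigcap_{f\in G}H(\theta,f)$. An empty
intersection is read as $\Theta$.

\section{Basics of Partial Verification}

We need one tool for showing that a report is harmless and one for showing that
it is not.

\subsection{Monotonicity}

If $\theta$ declines to pay for a change of allocation and $\theta'$ agrees to
pay for it, then $\theta'$ must value the change at least as much.

\begin{observation}\label{obs:mon}
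Let $f\in F$, $\theta'\in\Theta$ and $d=f(\theta')-f(\theta)$. Then
$d\cdot\theta\le d\cdot\theta'$. The inequality is strict if $f\in F^*$ and
$d\ne0$.
\end{observation}

\begin{proof}
The incentive constraints between the two types read
$d\cdot\theta\le p(\theta')-p(\theta)\le d\cdot\theta'$. If both are tight, then
both types are indifferent, and fixed tie-breaking gives $d=0$.
\end{proof}

\subsection{Critical menus}

To make lying as attractive as possible, we choose prices at which $\theta$
would accept anything on the menu, and then give her the worst item.

\begin{definition}
Let $B\subseteq A$ be nonempty and compact, and give each $b\in B$ the price
$b\cdot\theta$. The \emph{favorites} of a type $t$ are the points of $B$ that
maximize her utility $b\cdot(t-\theta)$. The rule $g^*_B$ gives every type her
cheapest favorite. The rule $g_B$ gives $\theta$ her cheapest favorite and every
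other type her most expensive favorite. Any remaining ties are broken
lexicographically.
\end{definition}

\begin{observation}\label{obs:menu}
We have $g_B\in F$ and $g_B^*\in F^*$. Under either rule, a report is harmless
exactly when it receives a cheapest point of $B$.
\end{observation}

\begin{proof}
Every type receives a favorite, so the prices implement both rules. If $t$ and
$t'$ are both indifferent between $g^*_B(t)$ and $g^*_B(t')$ at these prices,
then both points are favorites of both types. They coincide, because $g_B^*$
selects the first favorite in a total order that is the same for all types.
Finally, all of $B$ is a favorite of $\theta$, so she receives a cheapest point
of $B$, and the gain of a report is the amount by which it raises the price.
\end{proof}

\section{Two or More Allocations}

Call $(a,b)\in A\times A$ an \emph{improving pair} if $(b-a)\cdot\theta>0$. For
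such a pair, $g_{\{a,b\}}$ is the critical allocation rule of CKF. A rule with
two allocations that $\theta$ values equally makes every report harmless, so
those pairs can be ignored. The first equality below is therefore CKF's identity
$H(\theta,F)=H(\theta,\bar F^\theta)$.

\begin{theorem}\label{thm:pairs}
For any $A$ and $\Theta$, with $(a,b)$ ranging over the improving pairs,
\begin{align*}
H(\theta,F)&=\bigcap_{(a,b)}H(\theta,g_{\{a,b\}})
  =\{\theta\}\cup\{\theta'\in\Theta:(b-a)\cdot(\theta'-\theta)<0
     \text{ for all }(a,b)\},\\
H(\theta,F^*)&=\bigcap_{(a,b)}H(\theta,g^*_{\{a,b\}})
  =\{\theta'\in\Theta:(b-a)\cdot(\theta'-\theta)\le0
     \text{ for all }(a,b)\}.
\end{align*}
\end{theorem}

\begin{proof}
A report $\theta'\ne\theta$ receives the cheaper allocation $a$ from
$g_{\{a,b\}}$ exactly when $(b-a)\cdot(\theta'-\theta)<0$, and from
$g^*_{\{a,b\}}$ exactly when $(b-a)\cdot(\theta'-\theta)\le0$. By
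Observation~\ref{obs:menu}, in each line the middle set equals the right one and
contains the left one. Conversely, if $\theta'$ has positive gain under a rule
$f$ in the class, then $\theta'\neq\theta$ and $(f(\theta),f(\theta'))$ is an
improving pair. By Observation~\ref{obs:mon}, $\theta'$ violates the inequality
for this pair.
\end{proof}

\section{Verification and Randomization}

We now compute the harmless set for the three standard classes of mechanisms.

\subsection{Deterministic mechanisms}

With finitely many allocations there are finitely many improving pairs. Each
contributes a half-space that contains the origin and has $\theta$ on its
boundary.

\begin{theorem}\label{thm:det}
If $A\subseteq\{e_1,\dots,e_m\}$, then
\[
H(\theta,F)=\{\theta\}\cup\{\theta'\in\Theta:
  \theta'_i-\theta'_j<\theta_i-\theta_j
  \text{ for all }e_i,e_j\in A\text{ with }\theta_i>\theta_j\}.
\]
The same holds for $F^*$ with $\le$ in place of $<$.
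\end{theorem}

\begin{proof}
In Theorem~\ref{thm:pairs}, the improving pairs are the $(e_j,e_i)\in A\times A$
with $\theta_i>\theta_j$.
\end{proof}

\subsection{Universally truthful mechanisms}

A universally truthful rule is a mixture, that is, the expectation of a randomly
chosen implementable deterministic rule.

\begin{theorem}\label{thm:univ}
The universally truthful rules have the same harmless set as the implementable
deterministic rules. More generally, the mixtures of any class $G$ of
deterministic rules have harmless set $H(\theta,G)$.
\end{theorem}

\begin{proof}
Gain is linear in the rule, so a report that is harmless for $G$ is harmless for
every mixture. Conversely, each rule in $G$ is a trivial mixture.
\end{proof}

\subsection{A lemma on spheres}

When $A$ contains a sphere that spans the same affine subspace as $A$, one menu
does the work of all the pairs. The proof uses only the two observations.

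\begin{lemma}\label{lem:sphere}
Let $D\subseteq\reals^m$ be a linear subspace with $\theta\notin D^\perp$.
Suppose that for some $o\in\reals^m$ and $r>0$,
\[
  B:=\{o+ru: u\in D,\ \|u\|=1\}\;\subseteq\;A\;\subseteq\;o+D .
\]
Then
\begin{align}
H(\theta,F)&=H(\theta,g_B)
  =\{\theta\}\cup\bigl(\Theta\cap\{\lambda\theta+w:\lambda<1,\ w\in D^\perp\}\bigr),
  \label{eq:open}\\
H(\theta,F^*)&=H(\theta,g^*_B)
  =\Theta\cap\{\lambda\theta+w:\lambda\le1,\ w\in D^\perp\}.
  \label{eq:closed}
\end{align}
\end{lemma}

\begin{proof}
In each line the left set is contained in the middle one, by
Observation~\ref{obs:menu}.

\emph{The right set is contained in the left one.} Let
$\theta'=\lambda\theta+w\in\Theta$ with $w\in D^\perp$, and suppose that
$\theta'$ has positive gain $d\cdot\theta$ under $f\in F$, where
$d=f(\theta')-f(\theta)\in D$. Observation~\ref{obs:mon} gives
$d\cdot\theta\le d\cdot\theta'=\lambda\,d\cdot\theta$. Hence $\lambda\ge1$, and
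$\lambda>1$ if $f\in F^*$.

\emph{The middle set is contained in the right one.} Let $P$ be the orthogonal
projection onto $D$. By the Cauchy--Schwarz inequality, when $Px\ne0$ the unique
maximizer of $b\cdot x$ over $b\in B$ is $o+rPx/\|Px\|$. In particular, $B$ has
the unique cheapest point $a=o-rP\theta/\|P\theta\|$. A report $\theta'$ that is
harmless for $g_B$ or $g_B^*$ receives $a$, so $a$ maximizes
$b\cdot(\theta'-\theta)$. Therefore
\[
  P(\theta'-\theta)=-\mu P\theta\qquad\text{for some }\mu\ge0,
\]
that is, $\theta'\in(1-\mu)\theta+D^\perp$. This proves~\eqref{eq:closed}.
For~\eqref{eq:open}, note that if $\mu=0$ then every point of $B$ is a favorite
of $\theta'$, so $g_B$ gives her $a$ only if $\theta'=\theta$.
\end{proof}

Lemma~2 of CKF assumes instead that the real multiples of the differences $b-a$
of improving pairs form a subspace $D$. Our formulas for $H(\theta,F)$ and
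$H(\theta,F^*)$ hold in that case too. They also hold when the real multiples of
\emph{all} differences of allocations form a subspace $D$ with
$\theta\notin D^\perp$. Indeed, by Theorem~\ref{thm:pairs} the harmless sets
depend only on the directions of the improving differences. Under either
hypothesis these directions are unchanged when $A$ is replaced by $D$, to which
Lemma~\ref{lem:sphere} applies.

\subsection{Truthful in expectation mechanisms}

The truthful in expectation rules are the implementable rules for $A=\Delta$.
If $\theta$ is a multiple of $\ones$, she values all lotteries equally and every
report is harmless. Otherwise we only have to fit a sphere inside the simplex.

\begin{theorem}\label{thm:tie}
Let $A=\Delta$ and suppose that $\theta$ is not a multiple of $\ones$. Then
\begin{align*}
H(\theta,F)&=\{\theta\}\cup\bigl(\Theta\cap
   \{\lambda\theta+c\ones:\lambda<1,\ c\in\reals\}\bigr),\\
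H(\theta,F^*)&=\Theta\cap\{\lambda\theta+c\ones:\lambda\le1,\ c\in\reals\}.
\end{align*}
Each set is the harmless set of a single rule in its class, which depends on
$\theta$.
\end{theorem}

\begin{proof}
Let $D=\{d:d\cdot\ones=0\}$, so that $D^\perp=\reals\ones$ and
$\Delta\subseteq\ones/m+D$. If $u\in D$ is a unit vector, then $(\ones+u)/m$ has
nonnegative coordinates that sum to one. Apply Lemma~\ref{lem:sphere} with
$o=\ones/m$ and $r=1/m$.
\end{proof}

The second formula is the one stated by CKF. It differs from the first only at
the reports $\theta+c\ones$ with $c\ne0$. The next example shows directly that
these reports are not harmless without some condition on ties.

\begin{example}\label{ex:ties}
Let $\Theta=\reals^3$, $\theta=(0,1,2)$ and $\theta'=\theta+\ones$. Offer $e_1$
at price $0$ and $e_2$ at price $1$. Both types are indifferent, and the
implementable rule $g_{\{e_1,e_2\}}$ gives $e_1$ to $\theta$ and $e_2$ to
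$\theta'$. The report $\theta'$ has gain $1$.
\end{example}

For $\Theta=\reals^m$, $m\ge3$ and nonconstant $\theta$, no finite family of
implementable two-allocation rules could replace the sphere. By
Theorem~\ref{thm:pairs}, applied to the finitely many allocations they use, all
reports near the origin would be harmless for the family, whereas the sets in
Theorem~\ref{thm:tie} lie in a plane.

\section{Application Example}

In a combinatorial auction, receiving nothing is known to have value zero. This
rules out adding a constant to a type, so tie-breaking no longer matters and we
obtain CKF's formula for this setting under either convention.

\begin{theorem}\label{thm:null}
Let $A=\Delta$, suppose that $t_1=0$ for every $t\in\Theta$, and let
$\theta\ne0$. Then
\[
  H(\theta,F)=H(\theta,F^*)=\Theta\cap\{\lambda\theta:\lambda\le1\}.
\]
\end{theorem}

\begin{proof}
The type $\theta$ is not a multiple of $\ones$, so Theorem~\ref{thm:tie}
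applies. If $\lambda\theta+c\ones\in\Theta$, its first coordinate shows that
$c=0$.
\end{proof}

\section{Conclusion}

The characterization of harmless sets follows from weak monotonicity and from
menus priced at the true type's own values. Menus of two allocations give the
general reduction and the deterministic case. When all lotteries are available
and the true type is nonconstant, a single spherical menu already requires, at
that type, as much verification as all truthful in expectation mechanisms
together.

\end{document}
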